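# Learning from fallible partial correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from partial correction, an expert inspects a prediction with $c$ components and either accepts it or fixes one component of her choice. We determine what can be learned when even the best hypothesis disagrees with her on a fraction $\eta$ of the queries. Error $O(\sqrt c)\,\eta+\epsilon$ is attainable with the same order of feedback as in the noiseless theory. No learner that displays answers from its hypothesis class can improve on $\sqrt c$ with polynomially much feedback. We bound the cost of smaller factors, identify a combinatorial parameter that governs this cost for every class, and show that the optimal factor is exactly 2 when arbitrary answers may be displayed.

## 1 Introduction

A biologist is helping a machine build a taxonomy. She is shown the current tree on a few randomly chosen species. She either approves it, or picks one triple of species that she considers misplaced and says how it should be arranged. This is *learning from partial correction*, introduced by Dasgupta and Luby (2017).

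Because the expert decides what to fix, her feedback is not an i.i.d. sample. Dasgupta and Luby asked whether this freedom can harm the learner, and showed that the harm is limited. For a class $\mathcal H$ and queries with $c$ correctable components, any consistent learner reaches error $\epsilon$, with probability $1-\delta$, within $O((c/\epsilon)\log(|\mathcal H|/\delta))$ steps, whatever the expert chooses.

Their theorem assumes that some hypothesis agrees with the expert on everything. But the biologist may occasionally be mistaken, she may share the job with colleagues who disagree, or her views may not fit any tree. Her freedom of choice then matters much more. Whenever she holds a mistaken opinion, that may be the one she chooses to voice, and a few such corrections can offset the evidence in many sound ones.

If the expert supplied complete answers, empirical risk minimization would compete with the best hypothesis at a polynomial cost in data. We ask how much of this guarantee survives under partial correction.

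### 1.1 Learning procedure

Let $\mathcal Q$ be a countable set of queries and $\mathcal Y$ a finite set of component values. An *answer* is a vector in $\mathcal Y^c$. A hypothesis $h$ maps each query $q$ to an answer $h(q)=(h(q,1),\dots,h(q,c))$. The class $\mathcal H$ is finite, except in Section 4.3. We write $\mathcal H(q)=\{h(q):h\in\mathcal H\}$ and $[c]=\{1,\dots,c\}$.

Let $\mu$ be an arbitrary unknown distribution over pairs $(q,y)$, where $y$ is the answer that the expert has in mind. Step $t$ runs as follows.

1. The learner selects $h_t\in\mathcal H$, possibly at random.
2. A fresh pair $(q_t,y_t)$ is drawn from $\mu$, independently of everything so far.
3. The learner sees $q_t$ and displays the answer $a=h_t(q_t)$.
4. If $a=y_t$, the expert accepts. Otherwise she picks some $j$ with $a_j\ne y_{t,j}$ and returns the *correction* $(j,y_{t,j})$.

The expert's policy for picking $j$ may be randomized, and may depend on $\mu$, on $y_t$, and on everything that has happened so far. A correction $(j,v)$ *contradicts* an answer $b$ if $b_j\neq v$. An acceptance of $a$ contradicts every $b\ne a$. Feedback contradicts $h$ if it contradicts $h(q_t)$.

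This is the protocol of Dasgupta and Luby, without the requirement that $y$ be given by a target hypothesis. We call its learners *committed*, since they fix $h_t$ before seeing the query. We also consider two stronger kinds. A *proper* learner sees $q_t$ first and then displays any answer in $\mathcal H(q_t)$. A *free* learner sees $q_t$ and displays any answer in $\mathcal Y^c$, such as a collection of triplets that do not form a tree.

### 1.2 Results

Define
$$\mathrm{err}(h)=\Pr_{(q,y)\sim\mu}[h(q)\ne y].$$
Let $h^*$ minimize this over $\mathcal H$, and put $\eta=\mathrm{err}(h^*)$. Given $0<\epsilon,\delta<1$, a learner *achieves factor $\alpha$* if, for every $\mu$ and every expert policy, its output $\hat h$ satisfies
$$\mathrm{err}(\hat h)\le\alpha\eta+\epsilon$$
with probability at least $1-\delta$. Throughout, $\ell=\ln(4|\mathcal H|/\delta)$. Our learners do not know $\eta$ and always output a member of $\mathcal H$. Our lower bounds allow any function as output.

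**The optimal factor is $\Theta(\sqrt c)$.** The obvious learner, which keeps the least contradicted hypothesis, can be stuck at factor $\Omega(c)$ forever (Section 2). Our main result (Theorem 1) is a committed learner that achieves factor $25\sqrt c$ in $O(c\ell/\epsilon)$ steps, which is the step bound of the noiseless theory. Conversely, any proper learner that uses $\mathrm{poly}(c,\ell,1/\epsilon)$ steps has factor $\Omega(\sqrt c)$ on some class (Theorem 9). The lower bound holds even if the feedback comes from a pool of experts, each of whom agrees perfectly with some member of $\mathcal H$.

**Smaller factors cost exponentially in $c/\alpha^2$.** For every $\alpha\ge25$, factor $\alpha$ is achievable in $O(\alpha^{2+288c/\alpha^2}\ell/\epsilon)$ steps, and in the worst case it requires $\exp(\Omega(c/\alpha^2))$ steps. These bounds come from the same two theorems. The obstruction also arises for taxonomies: any constant factor requires a number of steps exponential in the number of species displayed (Corollary 13).

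**One parameter governs every class.** We define the *bloc number* $K_\alpha(\mathcal H)$, which depends only on the sets $\mathcal H(q)$. For proper learners, $O(\alpha^3K_\alpha\ell/\epsilon)$ steps suffice for factor $\alpha+2$, and $K_\alpha/2-1$ steps are necessary for factor $\alpha-4$ (Theorems 6 and 12). For every family of classes, this determines the best factor attainable with polynomially many steps, up to an additive constant.

**For free learners the optimal factor is 2.** Factor 2 takes $O(\ell/\epsilon^2)$ steps, whereas factor $2-\gamma$ can require $\exp(\Omega(\gamma^2c))$ steps (Theorems 7 and 14). So the factor $\sqrt c$ is the price of showing the expert only well-formed structures. Having to output one costs nothing further.

A factor $\log\alpha$ remains between the exponents in the worst-case trade-off. We count only steps of feedback: our learners store a weight for each hypothesis, and we make no claim of computational efficiency.

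### 1.3 Related work

Dasgupta and Luby (2017) treat the case $\eta=0$. Their upper bound covers every consistent learner, while ours concerns a specially designed one. Their lower bound of order $c\log|\mathcal H|/(\epsilon\log c)$ is for one particular learner. Theorem 9 borrows their product of hard queries and applies to all proper learners.

The closest work on noise is that of Dasgupta and Tosh (2018). They sample from exponential weights and penalize all contradicted hypotheses equally. Their guarantee for 0-1 loss assumes that, on whichever component the expert addresses, the true value is her most likely response by a fixed margin. This excludes the interaction between error and choice that we study.

Partial correction on a single query is learning from equivalence queries (Angluin, 1988). Emamjomeh-Zadeh and Kempe (2017) handle noise in that model when every weighting of the class has an approximate median. In our notation this is the case $K_\alpha=1$. The bloc number can also be viewed as a noise-tolerant relative of the approximate fingerprints of Angluin (1990). Braverman et al. (2026) obtain fast proper learners from truthful counterexamples by restricting how the counterexamples are chosen. Bousquet, Kane and Moran (2019) answer the corresponding question about optimal factors for density estimation.

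Several of our tools are classical. The potential argument in Lemma 3, and the factor 2 in Theorem 7, come from weighted majority (Littlestone and Warmuth, 1994). Importance weighting of penalties is as in Auer et al. (2002). Charging a set to its small subsets is a device from upper bounds on cover-free families (Erdős, Frankl and Füredi, 1985; Füredi, 1996), and our hard classes use the codes of Kautz and Singleton (1964). Our $\log\alpha$ gap has the same form as the classical gap for the size of such families (D'yachkov and Rykov, 1982).

## 2 An illustrative example

### 2.1 Counting contradictions

When no hypothesis is consistent, it is natural to select one that has been contradicted least often. Consider a single query with $c=2n$ binary components, $n\ge16$, arranged in two rows. For $i\in[n]$, hypothesis $f_i$ has ones in column $i$ and zeros elsewhere. A further hypothesis $h^*$ has zeros in the first row and ones in the second. The expert's answer is all zeros with probability $\eta=8/n$, and is that of $h^*$ otherwise. Each $f_i$ has error 1.

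When shown $f_i$, the expert corrects column $i$. She uses the first row if her answer is that of $h^*$, and the second row otherwise. The former correction contradicts only $f_i$. The latter contradicts $f_i$ and $h^*$.

Suppose ties are broken against $h^*$. Until $h^*$ is selected, the learner cycles through the $f_i$, and after $t$ steps their smallest count is $\lfloor t/n\rfloor$. Meanwhile the count of $h^*$ is binomial with mean $8t/n$. For $h^*$ ever to be selected, its count after $in$ steps must be less than $i$ for some $i\geq 1$. By a Chernoff bound, this has probability at most $\sum_{i\ge1}e^{-3i}<0.1$. So with probability at least $0.9$ the learner has error 1 forever, although $\eta=16/c$.

### 2.2 Where the square root comes from

In the example, a sound correction hits one hypothesis, whereas every unsound correction hits $h^*$. The expert can always reach $h^*$ because it departs from the majority in many places.

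This suggests the following plan. On components where the minority has weight at least $1/k$, ordinary penalties lose only a factor $k$. On the other components, a typical hypothesis is in the minority about $c/k$ times. There we can magnify the penalties of typical hypotheses while losing only a factor of about $c/k$. The two losses balance at $k=\sqrt c$. If the magnified penalty is confined to hypotheses that share $r$ minority positions with the displayed one, the second loss falls to $c/(kr)$, at the price of larger penalties and hence more steps.

## 3 Main result

**Theorem 1.** *Let $k\ge5$ be an integer and let $r=\lceil 8c/k^2\rceil$. There is a committed learner that achieves factor $5k$ within $O(k^{r+1}\ell/\epsilon)$ steps. The implied constant is absolute.*

Taking $k=\max\{5,\lceil\sqrt{8c}\,\rceil\}$ gives $r=1$, and thus factor $25\sqrt c$ in $O(c\ell/\epsilon)$ steps. For any $\alpha\ge25$, taking $k=\lfloor\alpha/5\rfloor\ge\alpha/6$ gives the trade-off stated in Section 1.2.

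We first reduce learning to the design of penalties with two properties. We then construct the penalties and verify each property in turn.

### 3.1 Penalty algorithm

All our learners have the same outline, with parameters $M\ge1$ and $0<\lambda\le1/10$. After step $t$, each hypothesis receives a penalty $g_t(h)\in[0,M]$. The display at step $t$ is chosen using the distribution
$$P_t(h)\ \propto\ \exp\Big(-\frac{\lambda}{M}\sum_{s<t}g_s(h)\Big).$$
After $T$ steps, the learner outputs a hypothesis $\hat h\in\mathcal H$ that is contradicted by the fewest *acceptances*.

Let $\mathbb E_t$ and $\Pr_t$ denote conditioning on everything before step $t$. Define
$$\bar g_t=\sum_hP_t(h)g_t(h),\qquad \rho_t=\Pr\nolimits_t[\text{correction}],\qquad \sigma_t=\Pr\nolimits_t[\text{acceptance and }h^*(q_t)\ne y_t].$$

We use a standard martingale form of the Chernoff bound.

**Lemma 2.** *Let $X_t\in[0,M]$ be determined by the end of step $t$, and put $\Delta=M\ell/\lambda$. Each of the following holds with probability at least $1-e^{-\ell}$:*
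$$\sum_{t\le T}X_t\le(1+\lambda)\sum_{t\le T}\mathbb E_tX_t+\Delta,\qquad (1-\lambda)\sum_{t\le T}\mathbb E_tX_t\le\sum_{t\le T}X_t+\Delta .$$

*Proof.* For $x\in[0,1]$ we have $e^{\lambda x}\le1+\lambda(1+\lambda)x$ and $e^{-\lambda x}\le1-\lambda(1-\lambda)x$. Hence
$$\exp\Big(\frac\lambda M\sum_t\big(X_t-(1+\lambda)\mathbb E_tX_t\big)\Big)\quad\text{and}\quad\exp\Big(\frac\lambda M\sum_t\big((1-\lambda)\mathbb E_tX_t-X_t\big)\Big)$$
are supermartingales starting at 1. Apply Markov's inequality. ∎

**Lemma 3.** *Suppose that at every step*

- (A) $\mathbb E_t\,\bar g_t\ge\rho_t$, *and*
- (B) $\mathbb E_t\,g_t(h^*)+\sigma_t\le\beta\eta$.

*Let $0<\gamma\le1$, $\lambda=\gamma/10$ and $T\ge100M\ell/(\gamma\epsilon)$. Then $\mathrm{err}(\hat h)\le(1+\gamma)\beta\eta+\epsilon$ with probability at least $1-\delta$.*

*Proof.* The total unnormalized weight starts at $|\mathcal H|$. By the bound on $e^{-\lambda x}$ above, step $t$ multiplies it by at most $\exp(-\lambda(1-\lambda)\bar g_t/M)$. It never falls below the weight of $h^*$. Taking logarithms,
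$$(1-\lambda)\sum_t\bar g_t\le\sum_tg_t(h^*)+\Delta .$$
Apply Lemma 2 to $\bar g_t$ and to $g_t(h^*)$. With (A), this gives
$$(1-\lambda)^2\sum_t\rho_t\le(1+\lambda)\sum_t\mathbb E_tg_t(h^*)+3\Delta ,$$
and then (B) gives
$$(1-\lambda)^2\sum_t(\rho_t+\sigma_t)\le(1+\lambda)\beta\eta T+3\Delta .$$

Let $Z$ count the steps that end either in a correction or in an acceptance contradicting $h^*$. By Lemma 2,
$$Z\le(1+\lambda)\sum_t(\rho_t+\sigma_t)+\Delta .$$
On the accepted steps, $\hat h$ errs no more often than $h^*$. It therefore errs on at most $Z$ of the $T$ pairs $(q_t,y_t)$. These pairs are i.i.d., even though some of the $y_t$ were never revealed. Applying Lemma 2 to $1[h(q_t)\ne y_t]$ for each $h\in\mathcal H$, we get $(1-\lambda)T\,\mathrm{err}(\hat h)\le Z+\Delta$.

We have used Lemma 2 at most $|\mathcal H|+3\le 4|\mathcal H|$ times, so all these inequalities hold with probability at least $1-\delta$. Together they give
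$$\mathrm{err}(\hat h)\le\frac{(1+\lambda)^2}{(1-\lambda)^3}\Big(\beta\eta+\frac{5\Delta}T\Big).$$
The leading fraction is at most $(1-\lambda)^{-5}\le(1-5\lambda)^{-1}\le1+\gamma\le 2$, and $10\Delta/T\le\epsilon$. ∎

### 3.2 Flat and targeted penalties

The committed learner draws $h_t$ from $P=P_t$. Once it has seen $q=q_t$, it makes the following definitions.

Let $z_j$ be a most likely value of $h(q,j)$ for $h\sim P$. We call $z=(z_1,\dots,z_c)$ the *plurality answer*. Any other value of component $j$ has weight at most $1/2$, so
$$\text{a correction }(j,v)\text{ with }v\ne z_j\text{ contradicts at least half of }P.\tag{1}$$

Call component $j$ *lopsided* if $P\{h:h(q,j)\ne z_j\}<1/k$. Let $D(h)$ be the set of lopsided $j$ with $h(q,j)\ne z_j$. Put $w=kr$, and call $h$ *typical* if $|D(h)|\le w$. The mean of $|D(h)|$ under $P$ is at most $c/k$, so
$$P\{h\text{ is not typical}\}\le\frac{c}{k^2r}\le\frac18.\tag{2}$$

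For typical $h$, pad $D(h)$ to a subset of $[c+w]$ of size exactly $w$:
$$S(h)=D(h)\cup\{c+1,\dots,c+w-|D(h)|\}.$$
For other $h$, let $S(h)=\emptyset$. For each $r$-element set $R\subseteq[c+w]$, let $p(R)=P\{h:R\subseteq S(h)\}$. Finally, set the threshold
$$\tau=\frac{\binom{w-1}{r-1}}{8\binom{c+w}{r}} .$$

The penalty $g_t(h)$ is the sum of two parts.

- **Flat penalty.** Every hypothesis contradicted by the feedback pays $2k$.
- **Targeted penalty.** Suppose the feedback is a correction $(j,z_j)$ with $j\in S(h_t)$. The learner then draws $R$ uniformly from the $r$-element subsets of $S(h_t)$ that contain $j$. If $p(R)\ge\tau$, every $h$ with $R\subseteq S(h)$ pays $2/p(R)$.

The learner does not know how likely a given $R$ is to be drawn, since that depends on the expert. It does have an upper bound. The set $R$ can be drawn only if $R\subseteq S(h_t)$. Since $h_t$ is independent of $(q_t,y_t)$, this event has probability $p(R)$ given that pair. Whichever $j$ the expert then picks, $R$ is drawn with probability at most $1/\binom{w-1}{r-1}$. Thus, for every policy,
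$$\Pr\nolimits_t[R\text{ is drawn}\mid q_t,y_t]\le\frac{p(R)}{\binom{w-1}{r-1}} .\tag{3}$$

### 3.3 No hypothesis is overcharged

**Lemma 4.** *For every $h\in\mathcal H$, $\ \mathbb E_t\,g_t(h)\le4k\cdot\mathrm{err}(h)$.*

*Proof.* Condition on $(q_t,y_t)=(q,y)$. If $h$ pays the targeted penalty, then the corrected component $j$ lies in $D(h)$, so $h(q,j)\ne z_j=y_j$. Hence a hypothesis with $h(q)=y$ pays neither penalty. By (3), any other hypothesis pays in expectation at most
$$2k+\sum_{\substack{R\subseteq S(h)\\ p(R)\ge\tau}}\frac{p(R)}{\binom{w-1}{r-1}}\cdot\frac2{p(R)}\ \le\ 2k+\frac{2\binom wr}{\binom{w-1}{r-1}}\ =\ 2k+\frac{2w}r\ =\ 4k .$$
Now average over $(q,y)$. ∎

### 3.4 Corrections are paid for

**Lemma 5.** $\mathbb E_t\,\bar g_t\ge\rho_t$.

*Proof.* Condition on $(q_t,y_t)=(q,y)$. The probability of a correction is then $\rho=P\{h:h(q)\ne y\}$. It suffices to show that $\bar g_t$ has conditional mean at least $\rho$.

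Suppose $\rho\le1/2$. The display is accepted with probability at least $1/2$, and in that event the flat penalty gives $\bar g_t=2k\rho$. So the mean is at least $k\rho$.

Suppose instead that $\rho>1/2$. Call the step *wasted* if $h_t$ is not typical, or if a set with $p(R)<\tau$ is drawn. By (2) and (3), this has probability at most
$$\frac18+\binom{c+w}r\frac{\tau}{\binom{w-1}{r-1}}=\frac14 .$$
So with probability at least $\rho-1/4\ge\rho/2$, the step is not wasted and ends in a correction $(j,v)$. We check that $\bar g_t\ge2$ in this event.

- If $v\ne z_j$, the flat penalty contributes at least $k$, by (1).
- If $v=z_j$ and $j$ is not lopsided, the contradicted weight is at least $1/k$. The flat penalty contributes at least 2.
- If $v=z_j$ and $j$ is lopsided, then $j\in D(h_t)\subseteq S(h_t)$. A set $R$ is drawn, and it has $p(R)\ge\tau$. The targeted penalty contributes $p(R)\cdot2/p(R)=2$.

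The mean of $\bar g_t$ is therefore at least $\rho$. ∎

*Proof of Theorem 1.* Lemma 5 gives (A). Since $\sigma_t\le\eta$, Lemma 4 gives (B) with $\beta=4k+1$. To bound the size of the penalties, note that $c/w\le k/8$, and that $e(1+k/8)\le k$ for $k\ge5$. Using $(n/r)^r\le\binom nr\le(en/r)^r$,
$$\frac1\tau=8k\,\frac{\binom{c+w}r}{\binom wr}\le8k\Big(\frac{e(c+w)}w\Big)^r\le8k^{r+1}.$$
All penalties are thus at most $2k+2/\tau\le 17k^{r+1}$. Apply Lemma 3 with $M=17k^{r+1}$ and $\gamma=1/6$. The resulting factor is $\frac76(4k+1)\le5k$. ∎

## 4 Bounds for other learners and classes

### 4.1 Bloc number

Particular classes may admit factors far below $\sqrt c$. What matters is whether any distribution over answers can be divided into a few groups, each of which has a reasonable compromise answer.

Fix a query $q$ and a distribution $P$ on $\mathcal H(q)$. An *$\alpha$-bloc* is a measure $B$ with $0\le B\le P$ pointwise, together with a *representative* $a\in\mathcal H(q)$, such that
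$$B\{b:b_j\ne v\}\ \ge\ |B|/\alpha\qquad\text{for all }j\in[c]\text{ and all }v\ne a_j .$$
Here $|B|$ is the total mass of $B$. In words, every possible correction of $a$ contradicts at least a $1/\alpha$ share of the bloc.

The *bloc number* $K_\alpha(\mathcal H)$ is the least $K$ such that every $q$ and $P$ admit an $\alpha$-bloc of mass at least $1/K$. For $\alpha\ge 1$, the mass on a single answer is a bloc represented by that answer, so $K_\alpha\le|\mathcal H|$.

**Theorem 6.** *For every $\mathcal H$ and every $\alpha\ge2$, some proper learner achieves factor $\alpha+2$ within $O(\alpha^3K_\alpha(\mathcal H)\,\ell/\epsilon)$ steps.*

*Proof.* Write $K=K_\alpha(\mathcal H)$ and $\xi=1/(4\alpha)$. On seeing $q$, let $P$ be the distribution of $h(q)$ for $h\sim P_t$. While more than $\xi$ of the mass of $P$ remains, apply the definition of $K$ to the normalized remainder and remove the resulting bloc. This yields blocs $B_1,B_2,\dots$ with
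$$\sum_iB_i\le P,\qquad |B_i|\ge\xi/K,\qquad u:=\sum_i|B_i|\ge1-\xi .$$
Choose $i$ with probability $|B_i|/u$ and display the representative of $B_i$. If it is corrected, each contradicted $h$ pays
$$g_t(h)=\frac{\alpha}{|B_i|}\cdot\frac{B_i(h(q))}{P(h(q))}\ \le\ 4\alpha^2K .$$
There are no other penalties.

By the bloc property, $\bar g_t\ge1$ after every correction, which gives (A). A hypothesis with $h(q)=y$ pays nothing. Any other pays in expectation at most
$$\frac\alpha u\sum_i\frac{B_i(h(q))}{P(h(q))}\le\frac\alpha{1-\xi}\le\alpha+\frac12 .$$
So (B) holds with $\beta=\alpha+3/2$. Apply Lemma 3 with $M=4\alpha^2K$ and $\gamma=1/(4\alpha)$, for which $(1+\gamma)\beta\le\alpha+2$. ∎

### 4.2 Free learners

**Theorem 7.** *For $0<\gamma\le1$, some free learner achieves factor $2+2\gamma$ within $O(\ell/(\gamma\epsilon))$ steps. In particular, factor 2 is achievable within $O(\ell/\epsilon^2)$ steps.*

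*Proof.* Display the plurality answer under $P_t$. If it is corrected, charge 2 to each contradicted hypothesis. Property (A) follows from (1). Since $h^*$ pays only on corrected steps with $h^*(q_t)\ne y_t$, and $\sigma_t$ counts only accepted ones, (B) holds with $\beta=2$. Apply Lemma 3 with $M=2$. For the last claim, take $\gamma=\epsilon/4$ and accuracy $\epsilon/2$. ∎

### 4.3 Infinite classes

**Corollary 8.** *Let $\mathcal Y=\{0,1\}$, and suppose the functions $(q,j)\mapsto h(q,j)$ have VC dimension $d\ge 1$. Let $\eta=\inf_h\mathrm{err}(h)$. Then Theorems 1, 6 and 7 hold with $\ell$ replaced by $d\log(c\alpha/\epsilon)+\log(1/\delta)$, where $\alpha$ is the factor to be achieved.*

*Proof.* Spend $n\ge d$ steps recording queries, and keep one hypothesis for each behavior on them. By Sauer's lemma, at most $(ecn/d)^d$ hypotheses are kept. Likewise, the sets $\{q:h(q)\ne h'(q)\}$ have at most $\Pi(n)=(ecn/d)^{2d}$ traces on any $n$ queries.

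Put $\epsilon'=\epsilon/(2\alpha)$. By the double-sampling bound of Blumer et al. (1989), if $n\ge8/\epsilon'$, the probability that the sample misses one of these sets of mass greater than $\epsilon'$ is at most $2\,\Pi(2n)\,2^{-\epsilon'n/2}$. With the new value of $\ell$, this is below $\delta/2$ for some $n=O(\alpha\ell/\epsilon)$, which is within each step bound. The best hypothesis kept then has error at most $\eta+\epsilon'$.

Run the learner on the kept hypotheses with parameters $\epsilon/2$ and $\delta/2$. In Theorem 6, continue to take representatives from all of $\mathcal H(q)$. ∎

## 5 Lower bounds on number of steps

In each construction, the expert uses her occasional errors to make the distribution of her feedback independent, or nearly independent, of the best answer.

### 5.1 The square root is necessary

**Theorem 9.** *For every $c\ge8$ and $\alpha\ge1$ there is an integer*
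$$N\ \ge\ \max\Big\{c,\ \ c^{\sqrt c/(192\alpha)},\ \ \exp\Big(\frac c{2304\alpha^2}-1\Big)\Big\}$$
*with the following property. For every integer $m\ge1$, there is a class with binary components and $|\mathcal H|=N^m$ on which any proper learner achieving factor $\alpha$, with $\epsilon\le1/16$ and $\delta\le1/2$, needs more than*
$$\frac{mN}{4096\,\epsilon}=\Omega\Big(\frac{N}{\log N}\cdot\frac{\log|\mathcal H|}\epsilon\Big)$$
*steps. This holds even if the expert's answer always lies in $\mathcal H(q)$.*

With $m=1$ and constant $\epsilon$ and $\delta$, we have $\ell=O(c)$. A polynomial number of steps then forces $N\le c^{O(1)}$, and hence $\alpha=\Omega(\sqrt c)$. Also, since $N\ge c$, the dependence on $c$ in the bound $O(c\ell/\epsilon)$ is optimal to within a factor $\log c$.

Identify binary answers with subsets of $[c]$. Call a family $F$ of $w$-element sets a *$\theta$-packing* if distinct members share at most $\theta w$ elements, and each element of $[c]$ lies in at most half of the members.

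**Lemma 10.** *Let $F$ be a $\theta$-packing of size $N$, with $\theta\le1/2$, and let $b\in F$. Suppose $y$ is uniform on $F$ with probability $2\theta$, and is $b$ otherwise. There is a policy under which every display $a\in F\setminus\{b\}$ gets the following* null response*: it is accepted with probability $2\theta/N$, and otherwise a uniformly random $j\in a$ is corrected to $0$.*

*Proof.* Since $a\ne b$, we have $\Pr[y=a]=2\theta/N$. We must distribute the probability of each $y\ne a$ among the components $j\in a\setminus y$, so that each $j\in a$ receives $(1-2\theta/N)/w$ in total. Total supply equals total demand. By the supply–demand theorem of Gale (1957), it is therefore enough that no set of components demands more than the supply able to reach it. That is, we need
$$\Pr[J\not\subseteq y]\ \ge\ \frac{|J|}w\Big(1-\frac{2\theta}N\Big)\qquad\text{for every nonempty }J\subseteq a .$$
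If $|J|>\theta w$, then $a$ is the only member of $F$ containing $J$, and the left side is $1-2\theta/N$. Otherwise, pick any $j\in J$. The left side is at least $\Pr[j\notin y]\ge2\theta\cdot\frac12\ge|J|/w$. ∎

*Proof of Theorem 9.* Let $\theta=1/(16\alpha)$. We take $F$ to be the largest of the following three $\theta$-packings, and put $N=|F|$.

1. The $c$ singletons.

2. Let $s$ be a prime in $[\sqrt c/2,\sqrt c]$. Take the graphs, in $\mathbb F_s^2$, of all polynomials of degree at most $\theta s$. Two graphs share at most $\theta s$ of their $s$ points, and each point lies in a $1/s$ fraction of them. Since $\sqrt c/2\ge c^{1/6}$, their number is at least $s^{\theta s}\ge c^{\sqrt c/(192\alpha)}$.

3. Let $s=\lceil8/\theta\rceil$ and $w=\lfloor c/s\rfloor$. We may assume $w\ge1$, as the third bound on $N$ is otherwise trivial. Consider sets of words in $\mathbb Z_s^w$ that are closed under adding a constant to all symbols, and in which distinct words agree in at most $\theta w$ places. Take a maximal such set. The graphs of its words, in $[w]\times\mathbb Z_s$, form a $\theta$-packing. Every word agrees with some member in more than $\theta w$ places, since otherwise its $s$ shifts could be added. By a Chernoff bound,
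$$\Pr[\mathrm{Bin}(w,1/s)>\theta w]\le\Big(\frac e{\theta s}\Big)^{\theta w}\le e^{-\theta w}.\tag{4}$$
So there are at least $e^{\theta w}\ge\exp(\theta^2c/9-1)$ members.

Now use queries $q_0,q_1,\dots,q_m$. All hypotheses agree with each other and with the expert on $q_0$, which has probability $1-16\epsilon$. Each other query has probability $16\epsilon/m$, and $\mathcal H$ realizes all $N^m$ ways of answering these queries from $F$. Draw $b_1,\dots,b_m$ independently and uniformly from $F$. On $q_i$, let the expert behave as in Lemma 10 with $b=b_i$. Then $\eta\le2\theta\cdot16\epsilon$, so $\alpha\eta+\epsilon\le3\epsilon$.

Suppose the learner takes $T\le mN/(4096\epsilon)$ steps. Its *guesses* on $q_i$ are its displays on $q_i$, followed by its final answer $\hat h(q_i)$. Let $n=\lfloor N/8\rfloor\ge N/16$. Call $i$ *lucky* if $b_i$ is among the first $n$ guesses on $q_i$.

Consider a second run in which $q_i$ always gets the null response. That run is independent of $b_i$. By Lemma 10, it can be coupled to agree with the real run up to and including the first guess of $b_i$ on $q_i$. Hence $i$ is lucky with probability at most $n/N\le1/8$. By Markov's inequality, the probability that more than $m/2$ indices are lucky is less than $1/4$.

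The expected total number of draws of $q_1,\dots,q_m$ is $16\epsilon T\le nm/16$. So the probability that more than $m/4$ of these queries are drawn at least $n$ times is also less than $1/4$.

With probability greater than $1/2$, therefore, at least $m/4$ indices are not lucky and have their query drawn fewer than $n$ times. For each such index, $\hat h(q_i)\ne b_i$. It follows that
$$\mathrm{err}(\hat h)\ge\frac m4\cdot\frac{16\epsilon}m\cdot(1-2\theta)\ge\frac72\epsilon>\alpha\eta+\epsilon .$$
By averaging, some fixed choice of $b_1,\dots,b_m$ makes the learner fail with probability greater than $1/2$. ∎

### 5.2 The bloc number is necessary

We start with a general condition under which the expert can hide the best answer.

**Lemma 11.** *Fix a query $q$, a distribution $P$ on $\mathcal H(q)$, a vector $z\in\mathcal Y^c$, and $0<\theta<1$. Suppose each $a\in\mathcal H(q)$ has a distribution $\pi_a$ on $\{j:a_j\ne z_j\}$. Say that $a$* exposes *$b$ if $\pi_a\{j:b_j\ne z_j\}>\theta$. Suppose that the answers exposed by any one $a$ have $P$-mass at most $1/K$.*

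*Then for any proper learner taking $T<K/2-1$ steps, there are a distribution $\mu$ with $\eta\le\theta$ and a policy under which $\mathrm{err}(\hat h)\ge1-\theta$ with probability greater than $1/2$.*

*Proof.* Draw $b\sim P$. The query is always $q$, and the expert's answer is $b$ with probability $1-\theta$ and $z$ otherwise.

Suppose the display $a$ does not expose $b$. Let $\pi'$ be $\pi_a$ conditioned on $b_j=z_j$, so that $(1-\theta)\pi'\le\pi_a$. When $y=b$, the expert draws $j$ from $\pi'$. When $y=z$, she draws $j$ from $(\pi_a-(1-\theta)\pi')/\theta$. In both cases $y_j=z_j\ne a_j$, so the correction is legal. Overall, the feedback is $(j,z_j)$ with $j\sim\pi_a$.

Consider a second run in which every display $a$ gets this feedback. It is independent of $b$, and can be coupled to agree with the real run until $b$ is exposed. Each answer exposes itself, so $P$ gives each answer mass at most $1/K$. The probability that the second run exposes $b$ or outputs $b$ is thus at most $(T+1)/K<1/2$. Otherwise the real run outputs something other than $b$, and has error at least $1-\theta$. Finally, fix $b$ by averaging. ∎

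**Theorem 12.** *For every $\mathcal H$ and every $\alpha\ge5$, any proper learner achieving factor $\alpha-4$, with $\epsilon\le1/\alpha$ and $\delta\le1/2$, needs at least $K_\alpha(\mathcal H)/2-1$ steps.*

*Proof.* Suppose the learner takes $T<K_\alpha/2-1$ steps, and choose $K<K_\alpha$ with $T<K/2-1$. Some $q$ and $P$ admit no $\alpha$-bloc of mass $1/K$ or more. Let $z$ be the plurality answer under $P$. Let $\mathcal U$ be the compact convex set of probability distributions $U$ with $U\le KP$.

Fix $a\in\mathcal H(q)$. For each $U\in\mathcal U$, the measure $U/K$ is not a bloc with representative $a$. So some correction of $a$ contradicts less than $1/\alpha$ of $U$. By the minimax theorem, there is a distribution $\psi$ over corrections of $a$ such that
$$f(b)=\psi\{\text{corrections that contradict }b\}$$
has mean less than $1/\alpha$ under every $U\in\mathcal U$.

This has two consequences. First, $P\{f\ge1/\alpha\}<1/K$, since otherwise $P$ conditioned on this event would lie in $\mathcal U$. Second, taking $U=P$ and using (1), the corrections $(j,v)$ with $v\ne z_j$ have $\psi$-mass less than $2/\alpha$.

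Let $\pi_a$ be the distribution of $j$ under $\psi$, conditioned on $v=z_j$. It is supported on $\{j:a_j\ne z_j\}$. Whenever $f(b)<1/\alpha$,
$$\pi_a\{j:b_j\ne z_j\}<\frac{1/\alpha}{1-2/\alpha}=\frac1{\alpha-2}.$$
Thus Lemma 11 applies with $\theta=1/(\alpha-2)$. With probability greater than $1/2$, the learner's error is at least
$$1-\theta=(\alpha-3)\theta>(\alpha-4)\eta+\epsilon .\qquad∎$$

### 5.3 Taxonomies

Suppose a query consists of $n$ species, its components are the triples of these species, and $\mathcal H(q)$ consists of all rooted binary trees on them.

**Corollary 13.** *On this class, any proper learner achieving factor $\alpha\geq 1$, with $\epsilon<1/(\alpha+2)$ and $\delta\le1/2$, needs at least $\frac16\exp\big(\frac n{10(\alpha+2)^2}\big)-1$ steps.*

*Proof.* Let $\theta=1/(\alpha+2)$, $s=\lceil8/\theta\rceil$ and $w=\lfloor n/(s+1)\rfloor$. The bound is trivial if $w=0$. Otherwise form $w$ disjoint groups, each consisting of an anchor $x$ and species $x_i$, $i\in\mathbb Z_s$. In each group, let $z$ assert the $s$ triplets "some cluster contains $x$ and $x_i$ but not $x_{i+1}$". Its other components are arbitrary.

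The clusters containing $x$ are nested, so no tree satisfies all $s$ triplets of a group. For a tree $a$, choose one violated triplet from each group, and let $\pi_a$ be uniform on these.

The tree that attaches $x_{i+1},x_{i+2},\dots,x_i$ to $x$, one at a time, violates only the $i$th triplet. Let $P$ choose $i$ independently and uniformly in each group, and join the resulting trees and any leftover species in a fixed way. By (4), each $a$ exposes mass at most $e^{-\theta w}$.

Apply Lemma 11 with $K=e^{\theta w}\ge\exp(\theta^2n/10-1)$, and note that $1-\theta=\alpha\theta+\theta>\alpha\eta+\epsilon$. ∎

### 5.4 The factor 2 is necessary

**Theorem 14.** *Let $\mathcal H$ consist of all $2^c$ binary answers to a single query, and let $0<\gamma\le1$. Any free learner achieving factor $2-\gamma$, with $\epsilon\le\gamma/8$ and $\delta\le1/2$, needs at least $\frac16e^{\gamma^2c/32}-1$ steps.*

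*Proof.* We may assume $\gamma^2c>32$, as the bound is otherwise trivial. Then $2^{-c}<\gamma/8$.

Draw $b$ uniformly from $\{0,1\}^c$ and put $p=1/2-\gamma/8$. Each step is *clean* with probability $p$, in which case $y=b$. Otherwise $y$ is uniform on $\{0,1\}^c$. The policy may refer to whether the step is clean, since the expert can sample this from its conditional distribution given $y$.

For a display $a$, let $D=\{j:a_j\ne b_j\}$ and $x=|D|/c$. Call $a$ *balanced* if $|x-1/2|\le\gamma/8$. On a balanced display, the expert acts as follows.

- On a clean step, she corrects a uniformly random element of $D$.
- On any other step, she chooses the side $D$ with probability $(x-p)/(1-p)$, and the side $[c]\setminus D$ otherwise. She corrects a uniformly random component of that side on which $a$ and $y$ differ, if there is one.

Overall, the side $D$ is used with probability $x$, and by symmetry the correction is uniform within each side. Each side has at least $3c/8$ elements. So the feedback is within total variation distance $2^{-3c/8}\le e^{-\gamma^2c/32}$ of correcting a uniformly random component.

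Consider a second run in which a uniformly random component is always corrected. It is independent of $b$. By Hoeffding's inequality, each of its displays is unbalanced with probability at most $2e^{-\gamma^2c/32}$, and it outputs $b$ with probability $2^{-c}$. Coupling the two runs, a learner that takes $T$ steps outputs $b$ with probability at most $3(T+1)e^{-\gamma^2c/32}$. This is less than $1/2$ if $T$ is below the stated bound.

Any output other than $b$ has error at least $1-2^{-c}>1-\gamma/8$. On the other hand,
$$(2-\gamma)\eta+\epsilon\le(2-\gamma)\Big(\frac12+\frac\gamma8\Big)+\frac\gamma8\le1-\frac\gamma8 .$$
Fixing $b$ by averaging completes the proof. ∎
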